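# FWER Control for Significant Pattern Mining with Ordinal Utility: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

SPUR is a multiple-testing procedure of Tran, Fukuchi, Akimoto and Sakuma that discards a hypothesis once a hypothesis at least as useful has been rejected. Their main theorem asserts that SPUR controls the familywise error rate (FWER) when true and false null p-values are independent. We show that the theorem is false as printed when Tarone's trick is used. It fails for two Fisher exact tests, and with valid independent p-values the FWER can be arbitrarily close to 1.

We then give a short proof of a corrected theorem, assuming that each true null p-value is valid conditionally on all the false null p-values. Unmodified SPUR controls the FWER if it can reject only hypotheses that are testable at its first iteration, which always holds without Tarone's trick. With one extra stopping condition, it controls the FWER for arbitrary minimal attainable p-values and keeps its utility guarantee. The proof consists of a telescoping sum, an explicit formula and a union bound.

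## 1 Introduction

Statistically significant pattern mining (SSPM) searches for patterns associated with a class label while limiting the probability of a false discovery. When the user prefers some patterns to others, a discovery makes the less useful patterns uninteresting. SPUR [1] exploits this by alternately rejecting the most significant candidate and discarding the candidates it dominates. Theorem 6.1 of [1] states that this procedure controls the FWER. Our aim is a simple proof of that guarantee, and there are two obstacles.

First, the thresholds of SPUR depend on earlier p-values. The proof in [1] couples SPUR with a second stochastic process, compares stopping times, and bounds the error probability iteration by iteration. We instead give each true hypothesis a single cutoff, written explicitly in terms of the false null p-values. The cutoffs sum to at most $\alpha$, so Bonferroni's inequality applies.

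Second, the printed statement cannot be proved, because it is false. The threshold rises during a run, so a hypothesis that was untestable at first may become testable later. The budget update does not account for this correctly.

This paper makes the following contributions. The first two assume conditional validity of the true null p-values (Assumption 3.1).

- We prove that unmodified SPUR has probability at most $\alpha$ of making an error while all its rejections are initially testable (Theorem 6.1). The complete proof is Appendix A, and it relies on no result of [1].
- We deduce FWER control for every preference order and all minimal attainable p-values, after adding one stopping condition. We also give a valid variant that can reject hypotheses that become testable later. Both keep the utility guarantee of [1].
- We give counterexamples showing that a correction is necessary.

Sections 2 and 3 review earlier work and fix notation. Section 4 describes SPUR, and Section 5 describes the corrections. Section 6 states the guarantees, Section 7 gives the counterexamples, and Section 8 concludes.

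## 2 Related Work

Tarone [2] observed that a test which cannot reach the rejection threshold may be left out of a Bonferroni correction. LAMP [3] brought this observation to pattern mining. Holm's step-down procedure [4] was adapted to discrete tests by Hommel and Krummenauer [5] and by Zhu and Guo [6]. Our second correction borrows the idea, used in [6], of summing bounds on the null distribution functions. Budgets that decrease according to observed p-values also appear in Webb and Petitjean [7].

The closest work is [1], which contains the only earlier argument for SPUR that we know. We take three ideas from it: examining the first error (which goes back to Holm), conditioning on the false null p-values, and the monotonicity of the thresholds, which we reprove. The conditional form of our assumption is that of Lehmann and Romano [8], and our cutoffs are a standard water-filling allocation. All our comments concern the 2020 arXiv version of [1]. We recall a later journal version in IEEE TKDE but have not been able to consult it.

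## 3 Preliminaries

### 3.1 Multiple testing

Let $H$ be a finite set of null hypotheses, split into the true ones $T$ and the false ones $F$. Fix $\alpha\in(0,1)$. A procedure with rejection set $R$ has $\mathrm{FWER}=\Pr[R\cap T\ne\emptyset]$.

Each $h\in H$ has a p-value $p_h\in[\psi(h),1]$, where the minimal attainable p-value $\psi(h)\ge0$ is nonrandom. For Fisher's exact test, this means that the margins are held fixed. Taking $\psi\equiv0$ switches Tarone's trick off.

### 3.2 Assumption

Write $p_F=(p_f)_{f\in F}$.

**Assumption 3.1 (Conditional validity):** *For every $g\in T$ and $x\in[0,1]$, $\Pr[p_g\le x\mid p_F]\le x$ almost surely.*

This holds if each true null p-value is valid and independent of the vector $p_F$. The true null p-values may be discrete and may depend on one another arbitrarily.

The assumption in [1] is worded in terms of pairs, but its proof uses independence from the whole vector $p_F$. Section 7.3 shows that pairwise independence is insufficient. Like the theorem of [1], our results take the assumption as given. We do not study which mining problems satisfy it.

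## 4 Problem setting

### 4.1 Ordinal utility and SPUR

A preference order is a fixed reflexive and transitive relation on $H$. We read $h\succeq g$ as "$h$ is at least as useful as $g$". For a candidate set $H_t$, let
$$\kappa_t(\sigma)=\{h\in H_t:\psi(h)\le\sigma\}$$
be the candidates that are testable at threshold $\sigma$.

**Algorithm 1 (SPUR [1]).** Set $H_1=H$, $\delta_1=\alpha$ and $q_0=0$. For $t=1,2,\dots$, while $H_t\neq\emptyset$:

1. Let $h_t$ have the smallest p-value in $H_t$, with ties broken by a fixed order. Put $q_t=p_{h_t}$.
2. Compute
$$\sigma_t=\max\{\sigma:(\sigma-q_{t-1})\,|\kappa_t(\sigma)|\le\delta_t\},\qquad \tau_t=\frac{\delta_t}{\sigma_t-q_{t-1}}.\tag{1}$$
3. If $q_t>\sigma_t$, stop.
4. Reject $h_t$, set $H_{t+1}=\{g\in H_t:g\not\preceq h_t\}$, and update the budget by
$$\delta_{t+1}=\delta_t-\tau_t(q_t-q_{t-1})+q_t.\tag{2}$$

The candidate sets shrink, so $q_0\le q_1\le q_2\le\cdots$. The Tarone–Bonferroni method (T-Bonferroni) rejects the hypotheses with $p_h\le\sigma_1$. We call
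$$K=\kappa_1(\sigma_1)$$
the set of *initially testable* hypotheses. This set is nonrandom.

Line 4 follows the verbal description in [1], whose pseudocode also discards candidates incomparable with $h_t$. As in [1], we take the maximum in (1) to exist. Appendix B.3 shows that our FWER results depend on neither convention.

### 4.2 The existing proof and its limitations

Appendix A of [1] introduces a process driven by the false hypotheses and an accompanying sequence of true null p-values, and analyzes them in four lemmas. Two of its steps need more than the theorem assumes.

The third lemma treats true null p-values as uniform, in order to bound $\Pr[a<p_g\le b]$ by $b-a$. A discrete p-value does not satisfy this bound. The fourth lemma counts the false hypotheses rejected later in the run as already testable, which they need not be.

If true null p-values are uniform, then $\psi=0$ on $T$, so $T\subseteq K$. If the rejected false hypotheses are also testable from the start, then $R\subseteq K$. This last inclusion is all that we will need.

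## 5 Proposed method

### 5.1 The correction: guarded SPUR

*Guarded SPUR* is Algorithm 1 with line 3 replaced by:

> 3′. If $q_t>\sigma_t$ or $h_t\notin K$, stop.

It has the same output as SPUR on every dataset for which SPUR returns $R\subseteq K$. The two procedures are identical when $K=H$, and in particular when $\psi\equiv0$.

### 5.2 An intuitive explanation

Fix an iteration $t$. Define the *exposure* of $g\in H$ by
$$u_g=q_j,\qquad\text{where $j$ is the last index in $\{1,\dots,t\}$ with $g\in H_j$.}\tag{3}$$
Think of a level that rises from 0 through $q_1,q_2,\dots$. The exposure is the height it reaches while $g$ is a candidate, and it is the amount that $g$ should cost.

The update (2) charges each testable candidate for the latest rise, and refunds $q_t$ for the rejected hypothesis. A member of $K$ has been charged for every rise, so its account is correct. A hypothesis that becomes testable later has missed the earlier charges. It can then be rejected too cheaply, and its rejection refunds budget that was never spent.

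This suggests a second correction, which allows such hypotheses but charges them in full. Put $w_g(x)=x$ if $x\ge\psi(g)$, and $w_g(x)=0$ otherwise. *Charged SPUR* selects and discards candidates as in Algorithm 1. It rejects $h_t$ if
$$\sum_{g\in H\setminus\{h_1,\dots,h_{t-1}\}}w_g(u_g)\le\alpha,\tag{4}$$
and stops otherwise.

## 6 Theoretical analysis

### 6.1 FWER guarantee

**Theorem 6.1 (FWER control):** *Under Assumption 3.1, for every preference order and every $\psi$,*
$$\Pr\big[\text{for some }t,\ \text{SPUR rejects }h_t\in T\text{ and }h_1,\dots,h_t\in K\big]\le\alpha.\tag{5}$$
*Consequently:*

*(a) Unmodified SPUR has $\mathrm{FWER}\le\alpha+\Pr[R\not\subseteq K]$. It therefore controls the FWER at level $\alpha$ if $R\subseteq K$ almost surely, for example if $K=H$ or $\psi\equiv0$.*

*(b) Guarded SPUR controls the FWER at level $\alpha$ for every $\psi$.*

*Proof.* Appendix A. ∎

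The idea is that, until the first error, a hypothesis $g$ remains a candidate until the level reaches the smallest p-value of a false hypothesis $f\succeq g$. Its exposure is thus an explicit function of the level and $p_F$. The budget keeps the total exposure of $T\cap K$ at most $\alpha$. Given $p_F$, this caps each exposure at a fixed cutoff.

The same idea handles the second correction.

**Proposition 6.1 (Charged SPUR):** *Under Assumption 3.1, charged SPUR controls the FWER at level $\alpha$ for every preference order and every $\psi$.*

*Proof.* Appendix B.1. ∎

### 6.2 Utility guarantee

Both corrections retain the guarantee written $R\succeq R_{\mathrm{Tarone}}$ in Theorem 6.2 of [1].

**Theorem 6.2 (Comparison with T-Bonferroni):** *Run guarded or charged SPUR with the discarding rule of Algorithm 1. For every $g$ rejected by T-Bonferroni, the procedure rejects some $h\succeq g$.*

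*Proof.* Appendix B.2. ∎

## 7 Counterexamples

The following examples concern unmodified SPUR. All of them use total orders, and all maxima in (1) are attained, so the conventions of Section 4.1 play no role. In Sections 7.1 and 7.2, all p-values are mutually independent and Assumption 3.1 holds.

### 7.1 Fisher's exact test

Take $\alpha=0.05$ and 100 transactions, of which 50 are positive. Two patterns with hypotheses $g\succ f$ occur in disjoint sets of 4 and 5 transactions, respectively.

The five transactions of $f$ are always positive, so $f$ is false. The four labels of $g$ are drawn without replacement from an urn of 50 positive and 50 negative labels. If $a$ of them are positive, then $45-a$ of the other 91 transactions are positive. The margins are thus fixed, and $a$ has exactly the hypergeometric null distribution, so $g$ is true.

For the one-sided Fisher test,
$$\psi(g)=\frac{\binom{50}{4}}{\binom{100}{4}}=\frac{188}{3201}\approx0.0587,\qquad p_f=\psi(f)=\frac{\binom{50}{5}}{\binom{100}{5}}\approx0.0281.$$
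SPUR computes $\sigma_1=0.05$ and $\tau_1=1$, and rejects $f$. Next, $\delta_2=0.05$ and $\sigma_2=p_f+0.05\approx0.0781$. It therefore rejects $g$ whenever $a=4$, and
$$\mathrm{FWER}\ge188/3201>0.05.$$

### 7.2 Synthetic p-values

In this section and the next, let $\alpha<1/2$.

**The FWER can approach 1.** Take one false hypothesis with $p_f=\psi(f)=\alpha$, and $m$ true hypotheses preferred to it. Put $s=\alpha+\alpha/m$. For each true $g$, let $\psi(g)=s$ and $p_g=\max(U_g,s)$, where the $U_g$ are independent and uniform on $[0,1]$.

Here $\sigma_1=\alpha$, so $f$ is rejected. Then $\delta_2=\alpha$ and $\sigma_2=s$. Hence $\mathrm{FWER}=1-(1-s)^m$, which tends to 1 as $m\to\infty$.

**Uniform true null p-values do not suffice.** Take $g\succ f_2\succ f_1$, where only $g$ is true. Let $p_g$ be uniform with $\psi(g)=0$, and let $p_{f_1}=\psi(f_1)=\alpha/2$ and $p_{f_2}=\psi(f_2)=3\alpha/4$. Until $g$ is rejected, the run is as follows.

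| $t$ | $\delta_t$ | $\sigma_t$ | $\kappa_t(\sigma_t)$ |
|---|---|---|---|
| 1 | $\alpha$ | $\alpha/2$ | $\{g,f_1\}$ |
| 2 | $\alpha/2$ | $3\alpha/4$ | $\{g,f_2\}$ |
| 3 | $3\alpha/4$ | $3\alpha/2$ | $\{g\}$ |

Thus $\mathrm{FWER}=3\alpha/2$.

The first example shows that the condition $h_t\in K$ cannot be dropped from (5). The second shows that the condition $h_1,\dots,h_{t-1}\in K$ cannot be dropped either.

### 7.3 Pairwise independence

Take $\psi\equiv0$ and $b\succ f_1\succ f_2\succ a$, with $T=\{a,b\}$. Let $p_a$ and $p_b$ be independent and uniform, and let $\xi$ be an independent fair bit. Put $p_{f_1}=\xi\alpha/4$. Put $p_{f_2}=\xi\alpha/4$ if $p_a<\alpha/4$, and $p_{f_2}=(1-\xi)\alpha/4$ otherwise. Each false null p-value is then independent of each true one.

The event $B=\{p_a<\alpha/4,\ \xi=1\}$ has probability $\alpha/8$, and on it the first rejection is an error. Outside $B$, some false null p-value is 0, so $a$ is discarded at no cost. If $f_1$ remains, its p-value is below the next threshold $\alpha/2$. Once $b$ is the only candidate, its threshold is $\alpha$. So outside $B$, SPUR rejects $b$ whenever $p_b\le\alpha$, and
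$$\mathrm{FWER}\ge\alpha/8+(1-\alpha/8)\alpha>\alpha.$$

## 8 Conclusion

The FWER theorem of [1] fails as printed, because hypotheses that become testable during a run are undercharged. Under conditional validity, the guarantee holds when rejections stay within the initially testable set, and one stopping condition enforces this while preserving the utility guarantee. The guarantee then reduces to a Bonferroni bound with cutoffs determined by the false null p-values.

## A Appendix: Proof of Theorem 6.1

With the convention $\min\emptyset=1$, define
$$e_g=\min\{p_f:f\in F,\ f\succeq g\},\qquad c=\max\Big\{x\in[0,1]:\sum_{g\in T\cap K}\min(x,e_g)\le\alpha\Big\}.$$
The maximum exists because the sum is continuous and vanishes at $x=0$. The cutoffs $\min(c,e_g)$ for $g\in T\cap K$ depend only on $p_F$ and sum to at most $\alpha$.

Suppose that the event in (5) occurs, and take the smallest such $t$. Then $h_1,\dots,h_{t-1}\in F\cap K$ and $h_t\in T\cap K$. Let $u_g$ be the exposures (3) at this iteration. We show that $p_{h_t}$ is at most its cutoff.

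**Step 1: the total exposure.** For $i\le t$, equations (1) and (2) give
$$|\kappa_i(\sigma_i)|\le\tau_i,\qquad \delta_{i+1}=\tau_i(\sigma_i-q_i)+q_i\ge q_i.\tag{6}$$
For $i<t$, it follows that $(\sigma_i-q_i)|\kappa_{i+1}(\sigma_i)|\le\delta_{i+1}$, so $\sigma_{i+1}\ge\sigma_i$. Hence $K\cap H_i\subseteq\kappa_i(\sigma_i)$ and $|K\cap H_i|\le\tau_i$ for all $i\le t$. Summing (2) now gives
$$\sum_{g\in K}u_g=\sum_{i\le t}|K\cap H_i|\,(q_i-q_{i-1})\le\sum_{i\le t}\tau_i(q_i-q_{i-1})=\alpha-\delta_{t+1}+\sum_{i\le t}q_i\le\alpha+\sum_{i<t}q_i.$$
The false hypotheses $h_1,\dots,h_{t-1}$ contribute exactly $\sum_{i<t}q_i$ to the left side. Therefore
$$\sum_{g\in T\cap K}u_g\le\alpha.\tag{7}$$

**Step 2: a formula for each exposure.** For every $g\in H$,
$$u_g=\min(q_t,e_g).\tag{8}$$
Indeed, let $j\le t$ be the last index with $g\in H_j$. By transitivity, discarding any $f\succeq g$ also discards $g$. So every such $f$ lies in $H_j$, and $e_g\ge q_j$. If $j=t$, this proves (8). If $j<t$, then $g$ was discarded by the false hypothesis $h_j\succeq g$. Thus $e_g=q_j\le q_t$, and (8) holds again.

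**Step 3: the union bound.** Together, (7) and (8) give $q_t\le c$. Taking $g=h_t$ in (8) gives $q_t\le e_{h_t}$. So $p_{h_t}\le\min(c,e_{h_t})$, as claimed. By Assumption 3.1, the conditional probability of the event in (5) given $p_F$ is at most
$$\sum_{g\in T\cap K}\Pr\big[p_g\le\min(c,e_g)\mid p_F\big]\le\sum_{g\in T\cap K}\min(c,e_g)\le\alpha.$$
Taking expectations proves (5).

An error of SPUR with $R\subseteq K$ implies the event in (5), and so does any error of guarded SPUR. This proves (a) and (b). ∎

## B Appendix: Other proofs

### B.1 Proof of Proposition 6.1

Condition on $p_F$, and put
$$I=\Big\{x\in[0,1]:\sum_{g\in T}w_g(\min(x,e_g))\le\alpha\Big\},\qquad A_x=\bigcup_{g\in T}\{p_g\le\min(x,e_g)\}.$$
Since $p_g\ge\psi(g)$, Assumption 3.1 gives $\Pr[p_g\le y\mid p_F]\le w_g(y)$ for $g\in T$. So each $A_x$ with $x\in I$ has conditional probability at most $\alpha$. These events increase with $x$, so their union obeys the same bound by continuity from below.

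Suppose that the first error occurs at iteration $t$. Identity (8) still holds, since its proof used only the rules for selecting and discarding candidates and the fact that $h_1,\dots,h_{t-1}\in F$. By (4) and (8), $q_t\in I$. By (8) with $g=h_t$, the event $A_{q_t}$ occurs. Thus an error implies $\bigcup_{x\in I}A_x$, and taking expectations completes the proof. ∎

### B.2 Proof of Theorem 6.2

Suppose that $q_t\le\sigma_1$. Then $h_t\in K$, and $q_t\le\sigma_t$ because (6) makes the thresholds nondecreasing on every run. So guarded SPUR rejects $h_t$. The left side of (4) is at most $q_t|\kappa_1(q_t)|\le\alpha$, so charged SPUR also rejects $h_t$.

Neither procedure can therefore stop while some $g$ with $p_g\le\sigma_1$ is a candidate. Every such $g$ eventually leaves the candidate set, which requires the rejection of some $h\succeq g$. ∎

### B.3 Conventions in Algorithm 1

**Positivity.** If $\delta_i>0$, then $\sigma_i\ge q_{i-1}+\delta_i/|H_i|$, so $\tau_i$ is defined and positive. After a rejection, (6) gives $\delta_{i+1}>0$. The division in (1) is therefore always legitimate.

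**The discarding rule.** The pseudocode of [1] sets $H_{t+1}=\{g\in H_t:g\succ h_t\}$. Theorem 6.1 and Proposition 6.1 hold for this rule as well, and only the definition of $e_g$ changes.

Starting from $H$, repeatedly pick the false candidate with the smallest p-value and apply the discarding rule. Let $e_g$ be the p-value of the pick that removes $g$, or 1 if none does. This depends only on $p_F$. If $h_1,\dots,h_{t-1}$ are false, they are the first $t-1$ picks. All later picks lie in $H_t$ and so have p-values at least $q_t$. This proves (8), and the rest of the argument is unchanged.

**An unattained maximum.** The set $S_i$ of solutions to the inequality in (1) is a half-line, which may be open. In general, put $\sigma_i=\sup S_i$ and $K=\{h:\psi(h)\in S_1\}$.

Letting points of $S_i$ approach $\sigma_i$ shows that $|\kappa_i(\sigma)|\le\tau_i$ for every $\sigma\in S_i$. The formula for $\delta_{i+1}$ in (6) then gives $S_i\subseteq S_{i+1}$. If $K$ is nonempty, taking $\sigma=\max_{h\in K}\psi(h)$ yields $|K\cap H_i|\le\tau_i$. This is the bound that Step 1 needs, so Theorem 6.1 continues to hold.
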